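# Bracketing Metric Entropy Versus Weighted Sup-Norm Entropy: Lower Bounds for Convex and Sobolev-Type Classes Below a Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** The $\mathcal L^r(\mu)$-bracketing metric entropy of a function class is commonly bounded by covering the class in a weighted sup-norm. We prove that this step can be reversed for entropy bounds of order $\varepsilon^{-a}$ in three cases: $a<1$ for arbitrary convex classes, $a<p$ for linear images of the unit ball of $L^p$ with $1<p<2$, and $a<2$ for linear images of the unit ball of a space of type 2. In these ranges, and for $1\le r<\infty$, a bracketing bound valid for all measures that satisfy a moment condition implies the same bound in the corresponding weighted sup-norm. For a separable class and a single measure, the brackets can be chosen as translates of one another. For a translation-invariant class of continuous functions on the torus, a bracketing bound under Lebesgue measure implies the same bound in the sup-norm. Examples show that the underlying inequalities fail outside these ranges.

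**Keywords** Metric entropy with bracketing · Weighted sup-norm · Sobolev spaces · Mixed volumes · Small ball probabilities

## 1 Introduction

Bracketing metric entropy enters Ossiander's central limit theorem [13] and much of the theory of convergence rates of estimators (see [19]). For smooth functions it is usually estimated as follows. A ball of radius $\varepsilon$ in the weighted sup-norm $\|\cdot/w\|_\infty$ is a bracket $[f-\varepsilon w,f+\varepsilon w]$. If $H_w$ denotes metric entropy in that norm, then

$$H_{[]}(2\varepsilon,\mathcal F,\|\cdot\|_{r,\mu})\le H_w(\varepsilon,\mathcal F)\qquad\text{whenever }\|w\|_{r,\mu}\le1.\tag{1}$$

Nickl and Pötscher [12] obtain their bracketing rates for weighted Besov and Sobolev balls by combining (1), for polynomial weights, with estimates of Haroske and Triebel [6]. The inequality looks wasteful. Its brackets all have the same shape, whereas a general bracket can be wide just where the functions it contains are irregular. Indeed, the monotone functions from $[0,1]$ to $[0,1]$ have bracketing entropy $O(\varepsilon^{-1})$ uniformly over all probability measures [19, Theorem 2.7.5], although they are not totally bounded in the sup-norm.

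We know of no earlier converse to (1) for a general family of classes. Lower bounds for bracketing entropy are usually deduced from entropy without bracketing. Van Handel [20] showed that, under regularity assumptions, these two entropies are finite for all probability measures simultaneously, and that this equivalence has no quantitative version. Even for a Hilbert ball they can have different exponents (Remark 4 below).

This paper shows that (1) cannot be improved in order below a critical exponent $p\in[1,2]$ determined by the geometry of the class. The exponent is 1 for general convex classes, $p$ for $L^p$-Sobolev balls with $1<p<2$, and 2 for balls of reproducing kernel Hilbert spaces. In the last case the range includes every power bound for which the bracketing integral converges. No smoothness of the functions is assumed, and no logarithmic factor is lost.

Section 3 proves the converse for families of measures given by a moment condition (Theorem 1) and, for separable classes, for a single measure (Theorem 2). It also shows that the critical exponents are sharp. Section 4 treats invariant classes and deduces the exact order of the bracketing entropy of bivariate Sobolev balls with sufficiently high mixed smoothness.

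The proofs rest on a finite-dimensional comparison with dimension-free constants, established in the Appendix. Its closest predecessors are the comparisons of entropy with volume by Milman and Pisier [11] and by Giannopoulos and E. Milman [5]. There one of the two bodies is Euclidean, and logarithmic or dimensional factors occur. We borrow Pisier's regular ellipsoids and his device of interpolating with a Hilbert space [15], the link between small balls and entropy of Kuelbs and Li [8], and Lewis's change of density [10] as used for entropy estimates in [2]. Extracting a volume bound from an optimal Hilbertian factorization is an idea that also appears in [4].

## 2 Weights and $p$-Classes: Definitions and Basic Properties

Let $\Omega$ be a measurable space in which points are measurable, for instance a Borel subset of $\mathbb R^d$. Let $\mathcal L^0(\Omega)$ be the space of real-valued measurable functions, with no identification modulo null sets. Measures are nonnegative and need not be finite. The $\mathcal L^r(\mu)$-seminorm is written $\|\cdot\|_{r,\mu}$.

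For $f^\pm\in\mathcal L^0(\Omega)$, the bracket $[f^-,f^+]$ consists of the measurable $f$ with $f^-\le f\le f^+$ everywhere. Its size is $\|f^+-f^-\|_{r,\mu}$. The logarithm of the least number of brackets of size at most $\varepsilon$ that cover $\mathcal F$ is $H_{[]}(\varepsilon,\mathcal F,\|\cdot\|_{r,\mu})$. Entropies may be infinite.

**Definition 1** For subsets $D,B$ of a vector space, $H(D,B)$ is the logarithm of the least number of translates of $B$ that cover $D$. A *weight* is a nonnegative $w\in\mathcal L^0(\Omega)$. We put $B_w=[-w,w]$ and $H_w(\varepsilon,\mathcal F)=H(\mathcal F,\varepsilon B_w)$. For $w=1$ this is the sup-norm metric entropy $H(\varepsilon,\mathcal F,\|\cdot\|_\infty)$.

A Banach space has type 2 with constant $\kappa$ if $\mathbb E\|\sum g_i\xi_i\|^2\le\kappa^2\sum\|\xi_i\|^2$ for all finite families $(\xi_i)$, where the $g_i$ are independent standard normal variables.

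**Definition 2** A non-empty set $\mathcal F\subseteq\mathcal L^0(\Omega)$ is a *1-class* if it is convex. For $1<p\le2$, it is a *$p$-class* if it is the image of the closed unit ball of a Banach space $X$ under a linear map $T$ such that $\xi\mapsto(T\xi)(x)$ is continuous for each $x\in\Omega$. Here $X$ is required to be an $L^p$-space if $p<2$, and a space of type 2 if $p=2$.

**Remark 1** (i) Restriction to a measurable subset and multiplication by a fixed measurable function preserve $p$-classes.

(ii) Put $\langle x\rangle=(1+\|x\|^2)^{1/2}$ and let $s>d/p$. For $1<p<\infty$, the unit ball of the weighted Sobolev space $\mathsf H^s_p(\mathbb R^d,\langle x\rangle^\beta)$ of [12] is a linear image of the unit ball of $L^p$, and so is a $\min(p,2)$-class. The unit ball of $\mathsf B^s_{pq}(\mathbb R^d,\langle x\rangle^\beta)$ is a 2-class if $2\le p,q<\infty$. The unit ball of a reproducing kernel Hilbert space of measurable functions is also a 2-class.

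We call $\mathcal F$ *separable* if it has a countable subset that is dense for pointwise convergence. Classes of continuous functions on separable metric spaces have this property.

In Sects. 3 and 4, the constants $c,C\ge1$ depend only on $a$, on $p$, and, if $p=2$, on the type 2 constant. We write $\lesssim$ for an inequality that holds for all $\varepsilon>0$ up to a constant factor, and $\asymp$ for equality of orders as $\varepsilon\to0$.

## 3 Lower Bounds for Bracketing Metric Entropy

### 3.1 Measures Satisfying a Moment Condition

Our first theorem reverses (1) for a prescribed weight.

**Theorem 1** *Let $1\le p\le2$, $0<a<p$, and $1\le r<\infty$. Let $\mathcal F$ be a $p$-class, let $v$ be a strictly positive weight, and let $\mathfrak M$ be the family of finitely supported measures with $\|v\|_{r,\mu}\le1$. Then for every $\varepsilon>0$*

$$\varepsilon^aH_v(\varepsilon,\mathcal F)\le C\sup_{0<\delta\le\varepsilon}\ \sup_{\mu\in\mathfrak M}\ \delta^aH_{[]}(\delta,\mathcal F,\|\cdot\|_{r,\mu}).$$

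*Proof* If $P$ is a finitely supported probability measure, then $\mu=v^{-r}P$ belongs to $\mathfrak M$, and $\|f/v\|_{1,P}\le\|f\|_{r,\mu}$. After dividing $\mathcal F$ by $\varepsilon v$, it therefore suffices to prove $H(1,\mathcal F,\|\cdot\|_\infty)\le Cm$, where

$$m=\sup_{0<\delta\le1}\ \sup_P\ \delta^aH_{[]}(\delta,\mathcal F,\|\cdot\|_{1,P})$$

may be assumed finite. If $m<\log2$, a single bracket of size at most 1 suffices for every Dirac measure. Then $\mathcal F$ has sup-norm diameter at most 1, and the entropy in question is zero.

Suppose $m\ge\log2$, and let $f_1,\dots,f_M\in\mathcal F$ have mutual sup-norm distances greater than 1. The same holds on some finite set $\Omega_0$. Part 1 of Proposition 2 in the Appendix gives

$$\log M\le H(1/2,\mathcal F|\Omega_0,\|\cdot\|_\infty)\le Cm.$$

The balls of radius 1 around a maximal family of this kind cover $\mathcal F$. □

For power bounds, uniformity in the measure is automatic.

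**Corollary 1** *Under the assumptions of Theorem 1, the following are equivalent:*

1. $H_v(\varepsilon,\mathcal F)\lesssim\varepsilon^{-a}$.
2. *$H_{[]}(\varepsilon,\mathcal F,\|\cdot\|_{r,\mu})\lesssim\varepsilon^{-a}$ uniformly over all measures with $\|v\|_{r,\mu}\le1$.*
3. *$H_{[]}(\varepsilon,\mathcal F,\|\cdot\|_{r,\mu})\lesssim\varepsilon^{-a}$ for each discrete measure with $\|v\|_{r,\mu}<\infty$, with a constant that may depend on $\mu$.*

*Proof* Statement 2 follows from 1 by (1), and 3 follows from 2 by scaling. Assume 3 and put $S(\mu)=\sup_{\varepsilon>0}\varepsilon^aH_{[]}(\varepsilon,\mathcal F,\|\cdot\|_{r,\mu})$. If $S$ were unbounded on $\mathfrak M$, we could pick $\mu_j\in\mathfrak M$ with $S(\mu_j)\ge j4^j$. For $\mu=\sum_{j\ge1}2^{-j}\mu_j$, however, $S(\mu_j)\le2^{ja/r}S(\mu)\le4^jS(\mu)$, and $S(\mu)$ is finite. Hence $S$ is bounded on $\mathfrak M$, and Theorem 1 gives statement 1. □

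**Remark 2** (i) Let $\mathcal F$ be the unit ball of $\mathsf H^s_p(\mathbb R^d,\langle x\rangle^\beta)$, $1<p\le2$, restricted to a Borel set $\Omega$, and let $v=\langle x\rangle^{\gamma-\beta}$. The exponents obtained in [12] are $d/s$ and $(\gamma/d+1/p)^{-1}$. The assumptions made there, $s>d/p$ and $\gamma>0$, say precisely that both are smaller than $p$. Thus, on any $\Omega$, the bracketing exponent can be lowered under the same moment condition (with $r<\infty$) exactly as far as the weighted sup-norm exponent can.

(ii) Suppose a 2-class is not totally bounded in the sup-norm. Then for every $a<2$ the bound $H_{[]}(\varepsilon,\mathcal F,\|\cdot\|_{2,P})\lesssim\varepsilon^{-a}$ fails for some discrete probability measure $P$. In particular, no such bound can yield the universal Donsker property of the unit ball of $\mathsf H^s_2(\mathbb R^d)$, $s>d/2$, which is used in [12, Proposition 1].

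### 3.2 A Single Measure

For a single measure the weight has to be found. The next theorem says that brackets of one shape suffice.

**Theorem 2** *Let $1\le p\le2$, $0<a<p$, and $1\le r<\infty$. Let $\mathcal F$ be a separable $p$-class and $\mu$ an arbitrary measure. For every $\varepsilon>0$ there is a weight $w$ with $\|w\|_{r,\mu}\le1$ such that*

$$\varepsilon^aH_w(\varepsilon,\mathcal F)\le C\sup_{0<\delta\le\varepsilon}\delta^aH_{[]}(\delta,\mathcal F,\|\cdot\|_{r,\mu}).$$

*Proof* We may assume that $\varepsilon=1$ and that the supremum $m$ on the right is finite. If $m<\log2$, one bracket of size at most 1 covers $\mathcal F$, and its width serves as $w$. Suppose $m\ge\log2$. Since finitely many brackets cover $\mathcal F$, it lies in some bracket $[F^-,F^+]$.

There is an increasing sequence of finite-dimensional $p$-classes $\mathcal F_i\subseteq\mathcal F$ whose union is pointwise dense. For $p=1$, take convex hulls of finite sets. For $p=2$, restrict $T$ to finite-dimensional subspaces. For $1<p<2$, restrict it to spans of finitely many disjoint indicator functions.

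For $j\ge0$, Part 2 of Proposition 2 provides weights $w_{ij}$ with

$$\|w_{ij}\|_{r,\mu}\le2^{-j},\qquad H(\mathcal F_i,B_{w_{ij}})\le cm2^{ja}.\tag{2}$$

Put $a'=(a+p)/2$ and $v_i=\sum_j2^{ja/a'}w_{ij}$, allowing the value $\infty$. Then $\|v_i\|_{r,\mu}\le c$.

By Komlós's theorem [7], a bounded sequence in $L^1$ has a subsequence whose Cesàro means converge almost everywhere. Apply this to $(v_i^r)$, which lives on a $\sigma$-finite set, and relabel. The inequalities of Jensen and Fatou show that $v=\limsup_k k^{-1}\sum_{i\le k}v_i$ satisfies $\|v\|_{r,\mu}\le c$. For every finitely supported finite measure $\nu$,

$$\liminf_i\int v_i\,d\nu\le\int v\,d\nu.\tag{3}$$

Let $P$ be a finitely supported probability measure on $\Omega'=\{0<v<\infty\}$. By (2) and by (3) with $\nu=P/v$, each class $(\mathcal F_i/v)|\Omega'$ is covered by at most $\exp(cm2^{ja})$ brackets of $\mathcal L^1(P)$-size at most $4\cdot2^{-ja/a'}$. On the finite support of $P$, the classes $\mathcal F_i$ approximate $\mathcal F$ uniformly. Off that support we may use $[F^-/v,F^+/v]$. So the same statement holds for $\mathcal F$, with 5 in place of 4. Theorem 1, with exponent $a'$ and $r=1$, now yields

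$$H_v(\tau,\mathcal F|\Omega')\le cm\tau^{-a'},\qquad0<\tau\le1.\tag{4}$$

At the cost of doubling $\tau$, the centres can be taken in $\mathcal F$.

If $v(x)=0$, then (2) and (3) cover the interval $\{f(x):f\in\mathcal F_i\}$ by a bounded number of arbitrarily short intervals. Hence all members of $\mathcal F$ agree at $x$. Finally, $\{v=\infty\}$ is $\mu$-null. Put $w=F^+-F^-$ on that set and $w=v/c$ elsewhere, with $c$ such that $\|w\|_{r,\mu}\le1$. Then (4) gives $H_w(1,\mathcal F)\le Cm$. □

**Remark 3** One weight can serve all scales without changing the exponent. Suppose the bracketing entropy is $\lesssim\varepsilon^{-a}$, and let $w_j$ be the weight for $\varepsilon=2^{-j}$. Then $w=\sum_{j\ge1}j^{-2}w_j$ has finite $\mathcal L^r(\mu)$-norm. After removal of the null set where $w=\infty$, we have $H_w(j^22^{-j},\mathcal F)=O(2^{ja})$.

### 3.3 Sharpness of the Critical Exponent

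**Proposition 1** *Let $1\le p\le2$, and let $\mathcal U$ be the unit ball of $\ell_p(\Omega)$ over a finite or countable set $\Omega$. Then $\mathcal U$ is a separable $p$-class, and*

$$H_{[]}(\varepsilon,\mathcal U,\|\cdot\|_{1,P})\le c\,\varepsilon^{-p}$$

*for all $\varepsilon>0$ and all probability measures $P$. Consequently, Theorems 1 and 2 are false for every $a\ge p$.*

*Proof* For $\varepsilon\ge2$ one bracket suffices. Given $n\in\mathbb N$, partition $\Omega$ into the at most $n$ singletons of mass at least $1/n$ and at most $n+1$ further cells of mass at most $2/n$. For $f\in\mathcal U$ and a cell $I$, put $k_I=\lceil n^{1/p}\sup_I|f|\rceil$. Hölder's inequality gives

$$\sum_Ik_I\le(2n+1)+n^{1/p}(2n+1)^{1-1/p}\le6n.$$

There are thus at most $2^{10n}$ possibilities for the numbers $k_I$ together with the signs of $f$ at the singletons. Each possibility determines a bracket of width at most $n^{-1/p}$ at the singletons and $2k_In^{-1/p}$ on the other cells. Its $\mathcal L^1(P)$-size is at most $25n^{-1/p}$. This proves the bound.

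For $\Omega=\mathbb N$, the sup-norm entropy of $\mathcal U$ is infinite when $\varepsilon<1/2$. So Theorem 1 fails for $a\ge p$, $r=1$, and $v=1$.

Now let $\mu$ be the uniform distribution on $M$ points. If $\|w\|_{1,\mu}\le1$, then $w\le2$ at $M/2$ or more points. A translate of $\frac15B_w$ contains the indicator of at most one of these points. Hence $H_w(1/5,\mathcal U)\ge\log(M/2)$, whereas for $a\ge p$ the right-hand side in Theorem 2 stays bounded as $M\to\infty$. □

We do not know whether, for $1<p<2$, the $L^p$-spaces in Definition 2 can be replaced by arbitrary spaces of type $p$.

## 4 Applications to Invariant Classes

Let a compact metrizable group act continuously and transitively on a compact metric space $\Omega$, and let $\lambda$ be the invariant probability measure. Tori and spheres are the main examples. A class is *invariant* if it is preserved by composition with the elements of the group. For such classes the two theorems combine to remove both the weight and the supremum over measures.

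**Corollary 2** *Let $1\le p\le2$, and let $\mathcal F$ be an invariant $p$-class of continuous functions on $\Omega$.*

1. *For $0<a<p$ and every $\varepsilon>0$,*
$$\varepsilon^aH(\varepsilon,\mathcal F,\|\cdot\|_\infty)\le C\sup_{0<\delta\le\varepsilon}\delta^aH_{[]}(\delta,\mathcal F,\|\cdot\|_{1,\lambda}).$$
2. *Let $\varphi(\varepsilon)=\varepsilon^{-a_0}(\log(1/\varepsilon))^b$ with $0<a_0<p$ and $b\in\mathbb R$, and let $1\le r\le\infty$. Then $H_{[]}(\varepsilon,\mathcal F,\|\cdot\|_{r,\lambda})\asymp\varphi(\varepsilon)$ if and only if $H(\varepsilon,\mathcal F,\|\cdot\|_\infty)\asymp\varphi(\varepsilon)$.*

*Proof* For $\delta\le\varepsilon$, take the weight $w$ given by Theorem 2 at scale $\delta/2$, with $\mu=\lambda$ and $r=1$. Let $P$ be a finitely supported measure of mass at most 1. The Haar average of $\int w(\omega x)\,dP(x)$ over the group elements $\omega$ is at most $\int w\,d\lambda\le1$. Some translate $w'$ of $w$ therefore has $\|w'\|_{1,P}\le1$. By (1) and invariance,

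$$H_{[]}(\delta,\mathcal F,\|\cdot\|_{1,P})\le H_{w'}(\delta/2,\mathcal F)=H_w(\delta/2,\mathcal F).$$

Theorem 1 with $v=1$ now proves Part 1.

For Part 2, fix $a\in(a_0,p)$. The function $\delta^a\varphi(\delta)$ is increasing near zero, so the "only if" assertion follows from Part 1 and (1). Conversely, suppose the sup-norm entropy has order $\varphi$. Then (1) gives the upper bound for the bracketing entropy. Split the supremum in Part 1 at $\tau\varepsilon$, where $0<\tau<1$. For all sufficiently small $\varepsilon$ this gives

$$\varphi(\varepsilon)\le C'\tau^{a-a_0}\varphi(\varepsilon)+C'H_{[]}(\tau\varepsilon,\mathcal F,\|\cdot\|_{r,\lambda}),$$

with $C'$ independent of $\tau$ and $\varepsilon$. Choosing $C'\tau^{a-a_0}\le1/2$ yields the lower bound. □

Proposition 1, applied on finite cyclic groups, shows that Part 1 also fails for $a\ge p$.

As an application, consider the Sobolev ball of dominating mixed smoothness

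$$\mathbf W^s_p(\mathbb T^d)=\{F_s*\xi:\|\xi\|_{p,\lambda}\le1\},\qquad F_s(x)=\prod_{i=1}^d\Big(1+2\sum_{k\ge1}k^{-s}\cos kx_i\Big).$$

For $1<p<\infty$ and $s>1/p$, it is an invariant $\min(p,2)$-class of continuous functions.

**Corollary 3** *Let $1<p<\infty$, $s>\max(1/p,1/2)$, and $1\le r\le\infty$. Then*

$$H_{[]}(\varepsilon,\mathbf W^s_p(\mathbb T^2),\|\cdot\|_{r,\lambda})\asymp\varepsilon^{-1/s}(\log(1/\varepsilon))^{1+1/(2s)}.$$

*Proof* For these parameters the $k$-th sup-norm entropy number has order $k^{-s}(\log k)^{s+1/2}$, by results of Temlyakov and Belinskii; see [17, (1.3)] and the discussion following it. Since $1/s<\min(p,2)$, Corollary 2 applies. □

For $1<r<\infty$, the entropy without bracketing has the smaller order $\varepsilon^{-1/s}\log(1/\varepsilon)$ [17, (1.2)]. Corollary 2 likewise transfers sup-norm orders of this form when $d\ge3$; see [1] for recent results on those.

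**Remark 4** Entropy without bracketing cannot replace bracketing entropy in these results, even up to logarithms. For $t>1$, consider the invariant 2-class

$$\mathcal F=\Big\{\operatorname{Re}\sum_{k\ge1}\xi_kk^{-t}e^{i2^kx}:\ \xi_k\in\mathbb C,\ \sum|\xi_k|^2\le1\Big\}$$

on $\mathbb T$. By Sidon's theorem, the sup-norm is equivalent to $\sum|\xi_k|k^{-t}$. The sup-norm entropy thus has order $\varepsilon^{-1/(t-1/2)}$ [3], and by Corollary 2 so has the $\mathcal L^1(\lambda)$-bracketing entropy.

On the other hand, for any probability measure $P$, the terms with $k>m$ define an operator into $L^2(P)$ of Hilbert–Schmidt norm $O(m^{1/2-t})$. The $m$-th singular value of the full operator is therefore $O(m^{-t})$. So the $L^2(P)$-entropy is $O(\varepsilon^{-1/t})$, uniformly in $P$.

## Appendix

This appendix proves the following comparison. Its constants do not depend on the dimension.

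**Proposition 2** *Let $1\le p\le2$, $0<a<p$, $m\ge\log2$, and $0<\tau\le1$. Let $\mathcal F$ be a $p$-class with finite-dimensional linear span.*

1. *Suppose $\Omega$ is finite and $H_{[]}(\delta,\mathcal F,\|\cdot\|_{1,P})\le m\delta^{-a}$ for all $\delta\le1$ and all probability measures $P$. Then $H(\tau,\mathcal F,\|\cdot\|_\infty)\le cm\tau^{-a}$.*
2. *Suppose $1\le r<\infty$ and $H_{[]}(\delta,\mathcal F,\|\cdot\|_{r,\mu})\le m\delta^{-a}$ for all $\delta\le1$. Then there is a weight with $\|w\|_{r,\mu}\le\tau$ and $H(\mathcal F,B_w)\le cm\tau^{-a}$.*

Below, $c\ge1$ may change from line to line. It depends only on the exponents in use and on bounds for type or K-convexity constants. A *body* $K$ is a finite-dimensional compact convex symmetric set, considered in its linear span, and $\|\cdot\|_K$ is the norm with unit ball $K$. We write $|\cdot|$ and $\mathbb B$ for the Euclidean norm and unit ball, $g$ for a standard Gaussian vector, and $\ell^*(D)=\mathbb E\sup_{y\in D}\langle y,g\rangle$.

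We use the following known facts.

**(a)** Let $G=Ug$ with $U$ linear, and let $B$ be closed, convex, and symmetric. Anderson's inequality states that $\Pr(G\in y+B)\le\Pr(G\in B)$. Hence $\Pr(G\in D)\le e^{H(D,B)}\Pr(G\in B)$, and reducing the covariance of $G$ does not reduce $\Pr(G\in B)$. Moreover, $\Pr(G\in Uy+B)\ge e^{-|y|^2/2}\Pr(G\in B)$. The moments of any norm of $G$ are equivalent, with constants depending only on their orders. See [8, 9].

**(b)** Sudakov's inequality: $H(D,t\mathbb B)\le c\,\ell^*(D)^2/t^2$ for $t>0$ [15, Chap. 5].

**(c)** The K-convexity constant of a normed space $X$ is the norm of the projection onto the linear functions in Gaussian $L^2(X)$. It is the same for $X^*$. It is bounded in terms of any $s>1$ and the type $s$ constant of $X$ ([14], [15, Chap. 2]). If a $k$-dimensional body $K$ has K-convexity constant $\kappa$, there is an invertible $U:\mathbb R^k\to\operatorname{span}K$ with $\mathbb E\|Ug\|_K^2\le1$ and $\ell^*(U^{-1}K)\le\kappa k$ (Figiel and Tomczak-Jaegermann; see [15, Chap. 3]).

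**(d)** For every $k$-dimensional body $K$ there is an ellipsoid $\mathcal E$ with $H(K,ct\mathcal E)\le k/t$ and $H(\mathcal E,ctK)\le k/t$ for all $t\ge1$ (Pisier [15, Chap. 7]).

The two parts of Proposition 2 are proved together. In Part 1, let $\mathcal W$ consist of the constant weights, with $\|w\|=w$, and put $\mathsf b(\delta,D)=\sup_PH_{[]}(\delta,D,\|\cdot\|_{1,P})$. In Part 2, let $\mathcal W$ consist of the weights with $\|w\|:=\|w\|_{r,\mu}<\infty$, and put $\mathsf b(\delta,D)=H_{[]}(\delta,D,\|\cdot\|_{r,\mu})$. For real $u>0$ define

$$h_u(D)=\inf\{\|w\|:w\in\mathcal W,\ H(D,B_w)\le u\},\qquad b_u(D)=\inf\{\delta>0:\mathsf b(\delta,D)\le u\}.$$

Both are monotone and homogeneous in $D$, and $b_u\le2h_u$. Adding or translating coverings shows that

$$h_{u+u'}(D+D')\le h_u(D)+h_{u'}(D'),\qquad h_{u+u'}(D)\le h_u(D')\ \text{ if }H(D,D')\le u'.\tag{5}$$

The same relations hold for $b$. The first lemma reverses $b_u\le2h_u$ at a cost proportional to the dimension.

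**Lemma 1** *If $D\subseteq\mathcal L^0(\Omega)$ is a body of dimension at most $k$, then $h_{u+2k}(D)\le b_u(D)$.*

*Proof* We may assume that $E=\operatorname{span}D$ has dimension $k\ge1$. Fix $\delta>b_u(D)$.

In the setting of Part 1, $B=[-1,1]\cap E$ is a polytope. For each pair of opposite facets, choose $x\in\Omega$ such that they lie in the hyperplanes $\{f(x)=\pm1\}$. Let $P(\{x\})$ be the fraction of the volume of $B$ occupied by the two cones over these facets with apex 0. This defines a probability measure $P$.

For a non-empty compact convex $D_0\subseteq E$, the facet formula for the mixed volume and Minkowski's first inequality (see [16]) give

$$\frac12\int\Big(\max_{f\in D_0}f(x)-\min_{f\in D_0}f(x)\Big)dP(x)=\frac{V(B,\dots,B,D_0)}{\operatorname{vol}B}\ge\Big(\frac{\operatorname{vol}D_0}{\operatorname{vol}B}\Big)^{1/k}.$$

A bracket of $\mathcal L^1(P)$-size at most $2\delta$ therefore meets $E$ in volume at most $\delta^k\operatorname{vol}B$. The set $D+\frac\delta2B$ is covered by at most $e^u$ such brackets. A maximal packing argument yields

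$$e^{H(D,\delta B)}\le\frac{\operatorname{vol}(D+\frac\delta2B)}{\operatorname{vol}(\frac\delta2B)}\le2^ke^u.$$

In the setting of Part 2, some bracket $[f^-,f^+]$ of size at most $\delta$ meets $D$ in a set $D_0$ of volume at least $e^{-u}\operatorname{vol}D$. Put $w=(f^+-f^-)/2$ and $B=(D_0-D_0)/2$. Then $B\subseteq D\cap B_w$, and $\operatorname{vol}B\ge\operatorname{vol}D_0$ by the Brunn–Minkowski inequality. The same packing argument gives $e^{H(D,B)}\le3^ke^u$. □

The next lemma is a form of Pisier's interpolation device.

**Lemma 2** *Let $0<\eta<1$. For every $k$-dimensional body $K$ there is a body $K'$ with the same span and with K-convexity constant at most $c$ such that*

$$H(K,ct^\eta K')\le k/t,\qquad H(K',ct^\eta K)\le k/t\qquad(t\ge1).$$

*Proof* Take $\mathcal E$ from (d), and let $X_0,X_1$ be the spaces with unit balls $K,\mathcal E$. Let $K'$ be the unit ball of the real interpolation space $(X_0,X_1)_{\eta,s}$, where $1/s=1-\eta/2$. The map sending a finite sequence to its Rademacher sum is contractive from $\ell_1(X_0)$ to $L^1(X_0)$ and from $\ell_2(X_1)$ to $L^2(X_1)$. Interpolation [18, 1.18.4] bounds the type $s$ constant of $K'$ in terms of $\eta$. Fact (c) then bounds its K-convexity constant.

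The standard inequalities for the interpolation norm give

$$K\cap t\mathcal E\subseteq ct^\eta K',\qquad K'\subseteq ct^\eta(K+t^{-1}\mathcal E).$$

A translate of $t\mathcal E$ meets $K$ inside a translate of $2(K\cap t\mathcal E)$. Both covering bounds now follow from (d). □

Fix $\eta\in(0,1)$ and put $\vartheta=1/(1+\eta)$. For a finite-dimensional centred Gaussian vector $G$ in $\mathcal L^0(\Omega)$, define

$$\sigma(G)=\sup_{u>0}\,u^\eta\inf\{\|w\|:w\in\mathcal W,\ \Pr(G\in B_w)\ge e^{-u}\}.$$

This quantity is homogeneous in $G$. For independent $G_1,G_2$,

$$\sigma(G_1+G_2)^\vartheta\le\sigma(G_1)^\vartheta+\sigma(G_2)^\vartheta.\tag{6}$$

To see this, take $s_i>\sigma(G_i)$ and split $u=u_1+u_2$ with $u_i$ proportional to $s_i^\vartheta$. The sum of the corresponding weights has norm at most $s_1u_1^{-\eta}+s_2u_2^{-\eta}=u^{-\eta}(s_1^\vartheta+s_2^\vartheta)^{1+\eta}$.

We also have the Kuelbs–Li bound

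$$h_{2u}(U\mathbb B)\le2\sigma(Ug)\,u^{-1/2-\eta}.\tag{7}$$

Indeed, suppose $\Pr(Ug\in B_w)\ge e^{-u}$. By (a), at most $e^{3u/2}$ disjoint translates of $B_w$ have their centres in $\sqrt u\,U\mathbb B$. The translates of $2B_w$ around a maximal such family cover that set.

The next lemma turns a bracketing bound at one scale into a small ball bound at all scales, on half of the directions.

**Lemma 3** *Let $K\subseteq\mathcal L^0(\Omega)$ be a body with $b_{2k}(K)\le\delta$, where $\delta>0$. Let $U:\mathbb R^k\to\operatorname{span}K$ be injective with $\mathbb E\|Ug\|_K\le1$. Then there is an orthogonal projection $Q$ of rank at least $k/2$ with $\sigma(UQg)\le c\delta k^\eta$.*

*Proof* Identify $E=U\mathbb R^k$ with $\mathbb R^k$ by means of $U$. Lemma 1 gives $w\in\mathcal W$ with $\|w\|\le4\delta$ and $H(2(K\cap E),B_w)\le4k$. Put $B=B_w\cap E$. Since $\Pr(g\in2K)\ge1/2$, fact (a) gives $\Pr(g\in B)\ge e^{-5k}$. In particular, $B$ is a $k$-dimensional body.

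Let $B'$ be given by Lemma 2 with exponent $\eta/2$, and let $U_0$ be given by (c) for $B'$. By polar decomposition we may take $U_0$ positive definite. We claim that

$$\Pr\big(U_0g\in c(k/u)^\eta B\big)\ge e^{-2u}\qquad(u>0).\tag{8}$$

For $u\le k$, put $t=k/u$. Equivalence of moments and Markov's inequality give

$$\Pr(U_0g\in ct^{\eta/2}B')\ge1-\frac1{2t}\ge e^{-1/t}\ge e^{-u}.$$

As $H(B',ct^{\eta/2}B)\le u$, (8) follows from (a). For $u>k$, use the case $u=k$ and the inequality $\Pr(g\in sD)\ge s^k\Pr(g\in D)$, valid for $0<s\le1$. This bounds the probability in (8) from below by $\exp(-2k-\eta k\log(u/k))\ge e^{-2u}$.

Next, Lemma 2 and (b) give $H(B,c\sqrt k\,U_0\mathbb B)\le2k$. Hence

$$\Pr(|U_0^{-1}g|\le c\sqrt k)\ge e^{-7k}.$$

If $j\ge k/2$ eigenvalues of $U_0$ are at most $s$, the left-hand side is at most $\Pr(g_1^2+\dots+g_j^2\le cs^2j)\le(cs)^j$. This is impossible for a sufficiently small constant $s>0$. For that $s$, the spectral projection $Q$ of $U_0$ for $(s,\infty)$ has rank at least $k/2$. Since $s^2Q\le U_0^2$, (a) shows that (8) holds with $sQg$ in place of $U_0g$. This proves the lemma. □

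We now assemble these partial Gaussian vectors by a minimization. Let $K$ be a body with $N$-dimensional span $V$, and let $1\le\rho\le2$. Call a function $\Phi$ on the linear maps $A:V\to\mathbb R^N$ a *$\rho$-control with constant $\kappa$* if $\Phi^{1/\rho}$ is a norm and the following holds. Whenever $A$ is invertible and a positive definite matrix $\Lambda$ satisfies

$$\Phi(A+ZA)\ge\Phi(A)+\operatorname{tr}(\Lambda Z)\quad\text{for all }N\times N\text{ matrices }Z,\tag{9}$$

we have

$$\mathbb E\|A^{-1}\Lambda^{1/\rho}g\|_K\le\kappa.\tag{10}$$

**Lemma 4** *Let the $N$-dimensional body $K\subseteq\mathcal L^0(\Omega)$ have a $\rho$-control $\Phi$ with constant $\kappa$. Let $\theta>1/\rho+\eta$ and $n\in\mathbb N$. Suppose $b_{2k}(K)\le(n/k)^\theta$ for all integers $k$ with $n\le k\le N$. Then there are an invertible $A$ and an orthogonal projection $Q$ such that*

$$\Phi(A)\le cn,\qquad\operatorname{rank}(I-Q)\le cn,\qquad h_{2u}(A^{-1}Q\mathbb B)\le cn^\eta u^{-1/2-\eta}\quad(u>0).$$

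*Here $c$ depends only on $\rho,\theta,\eta,\kappa$.*

*Proof* If $N<n$, take $Q=0$ and $A$ small. Otherwise Lemma 1 shows that $B_w\cap V$ is a neighbourhood of zero in $V$ for some $w\in\mathcal W$. Thus $\sigma(G)<\infty$ for every centred Gaussian vector $G$ in $V$.

Choose $M\ge1$ so large that

$$\zeta:=\frac{1+\theta}{1+\eta+1/\rho+1/(2M)}>1.$$

Put $\psi(x)=\log(1+x^{-M})$ and $\chi(x)=-2x\psi'(x)=2M/(1+x^M)$. For invertible $A$ and nondegenerate centred Gaussian $G$ in $V$, consider

$$\Psi(A,G)=\Phi(A)+\operatorname{tr}\psi(\operatorname{Cov}(AG))+n\big(\sigma(G)/n^\eta\big)^\vartheta.$$

For fixed $G$ the minimum over $A$ is attained, because $\Psi$ tends to infinity as $A$ becomes large or approaches a singular map. Choose $G$ and a corresponding minimizer $A$ with $\Psi(A,G)\le\inf\Psi+1/N$. Let $x_1\le\dots\le x_N$ be the eigenvalues of $\Sigma=\operatorname{Cov}(AG)$. Put $\Lambda=\chi(\Sigma)$ and $\lambda_k=\chi(x_k)$, so that $\lambda_1\ge\dots\ge\lambda_N$.

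*Variation of $A$.* The derivative at zero of $Z\mapsto\operatorname{tr}\psi((I+Z)\Sigma(I+Z)^*)$ is $-\operatorname{tr}(\Lambda Z)$. Minimality and the convexity of $\Phi$ give (9), and hence (10). Taking $Z=tI$ in (9) and letting $t\to0$ from both sides shows that $\rho\Phi(A)=\operatorname{tr}\Lambda$.

*Enlargement of $G$.* Fix $k$ with $n\le k\le N$, and let $E_k$ be spanned by the first $k$ eigenvectors of $\Sigma$. By (10) and (a), Lemma 3 applies to the restriction of $\kappa^{-1}\lambda_k^{1/\rho}A^{-1}$ to $E_k$. It gives an orthogonal projection $Q_k$ onto a subspace of $E_k$ of dimension at least $k/2$ with

$$\sigma(A^{-1}Q_kg)\le c\lambda_k^{-1/\rho}(n/k)^\theta k^\eta.$$

Put $s=2\max(x_k,1)$, so that $\sqrt s\le c\lambda_k^{-1/(2M)}$. Add to $G$ an independent copy of $\sqrt s\,A^{-1}Q_kg$. This replaces $\Sigma$ by $\Sigma+sQ_k$, and nothing changes on $E_k^\perp$. On $E_k$, no ordered eigenvalue decreases, and at least $k/2$ of them become at least $s$. The trace term in $\Psi$ therefore drops by at least

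$$\frac k2\big(\psi(x_k)-\psi(s)\big)\ge\frac k2\int_{s/2}^s\frac{\chi(x)}{2x}\,dx\ge\frac{k\lambda_k}c.$$

The increase of the last term in $\Psi$ is bounded by (6). Near-minimality thus gives

$$k\lambda_k\le cn\Big(\lambda_k^{-1/\rho-1/(2M)}(n/k)^{\theta-\eta}\Big)^\vartheta+\frac cN.$$

According to which term on the right is larger, $\lambda_k\le c(n/k)^\zeta$ or $\lambda_k\le c/N$. Since $\zeta>1$ and every $\lambda_k$ is at most $2M$, we obtain $\operatorname{tr}\Lambda\le cn$. Hence $\Phi(A)\le cn$.

*Contraction of $G$.* Replacing $G$ by $G/2$ multiplies the last term in $\Psi$ by $2^{-\vartheta}$. It increases the trace term by

$$\sum_k\log\frac{x_k^M+4^M}{x_k^M+1}\le c\operatorname{tr}\Lambda\le cn.$$

Near-minimality therefore forces $\sigma(G)\le cn^\eta$.

Let $Q$ be the spectral projection of $\Sigma$ for $[1,\infty)$. As $\lambda_k\ge M$ whenever $x_k<1$, we have $\operatorname{rank}(I-Q)\le cn$. Finally, $Q\mathbb B\subseteq\Sigma^{1/2}\mathbb B$, and $G$ has the law of $A^{-1}\Sigma^{1/2}g$. The last assertion follows from (7). □

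**Lemma 5** *Let $K$ be a body.*

1. *If $K$ has K-convexity constant $\kappa$, then $\Phi(A)=\ell^*(AK)$ is a 1-control with constant $\kappa$.*
2. *If $\|\cdot\|_K$ has type 2 constant $\kappa$, then $\Phi(A)=\max_{f\in K}|Af|^2$ is a 2-control with constant $\sqrt2\,\kappa$.*
3. *Let $1<\rho<p<2$, and let $K$ be a linear image of the unit ball of an $L^p$-space. Then $K$ has a $\rho$-control $\Phi$ with constant 2 and the following property. If $A$ is invertible and $\Phi(A)\le m$, where $m\ge1$, there is an orthogonal projection $Q'$ with $\operatorname{rank}(I-Q')\le m$ and $H(Q'AK,c\sqrt m\,\mathbb B)\le m$.*

*Proof* In each part we use $A$ to identify $V$ with $\mathbb R^N$, so that $A=I$.

1\. By (9) and the triangle inequality, $\operatorname{tr}(\Lambda Z)\le\Phi(Z)$ for all $Z$. Let $X$ have unit ball $K$. Choose $\phi$ of norm one in Gaussian $L^2(X^*)$ with $\mathbb E\langle\Lambda g,\phi(g)\rangle=(\mathbb E\|\Lambda g\|_K^2)^{1/2}$, and write its linear part as $Z^*g$. Then

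$$(\mathbb E\|\Lambda g\|_K^2)^{1/2}=\operatorname{tr}(\Lambda Z)\le\Phi(Z)=\mathbb E\|Z^*g\|_{X^*}\le\kappa.$$

2\. The subgradients of a maximum over a compact, continuously parametrized family of differentiable convex functions are the convex combinations of the gradients of the maximizing members. Thus (9) implies $\Lambda=2\sum_i\pi_if_if_i^*$, with $f_i\in K$, $\pi_i\ge0$, and $\sum\pi_i=1$. So $\Lambda^{1/2}g$ has the law of $\sum_i\sqrt{2\pi_i}\,g_if_i$, and the type 2 inequality gives (10).

3\. Let $q$ and $z$ be the conjugate exponents of $p$ and $\rho$, so that $2<q<z$. We can write $K=\{\int\xi y\,d\nu:\|\xi\|_{p,\nu}\le1\}$ for a measure $\nu$ and some $y\in L^q(\nu;V)$. Define

$$\Phi(A)=\max_W\Big(\int|WAy|^q\,d\nu\Big)^{\rho/q},$$

where $W$ ranges over the positive semidefinite matrices with $\operatorname{tr}W^z=1$. Then $\Phi^{1/\rho}$ is a norm. By scaling, we first normalize to $A=I$ and $\Phi(I)=1$.

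Every maximizer $W$ is invertible. Indeed, suppose $We=0$ with $|e|=1$. Adding $t\,ee^*$ to $W$ increases $\operatorname{tr}W^z$ by $t^z$, and it increases the integral by at least $t^q\int|\langle y,e\rangle|^qd\nu$. The last integral is positive because $K$ spans $V$. Since $q<z$, this contradicts maximality for small $t>0$.

The Lagrange condition in the variable $W^2$ now reads

$$\int|Wy|^{q-2}yy^*\,d\nu=W^{z-2}.\tag{11}$$

The multiplier equals 1, as one sees by multiplying by $W^2$ and taking traces.

The matrices $Y=W^z$, with $W$ a maximizer, form a convex set. To see this, note that $Y\mapsto\langle Y^{2/z}y,y\rangle$ is concave, by operator concavity. Its power $z/2$ is homogeneous of degree one and has convex superlevel sets, so it is concave too. A further power $q/z<1$ shows that $|Wy|^q$ is concave in $Y$.

By (11), the gradient at $Z=0$ of $(\int|W(I+Z)y|^qd\nu)^{\rho/q}$ is $\rho W^z$ for each maximizer $W$. As in Part 2, and by the convexity just proved, (9) forces $\Lambda=\rho W^z$ for some maximizer. Hence $\Lambda^{1/\rho}=\rho^{1/\rho}W^{z-1}$. By (11),

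$$W^{z-1}g=\int\xi_gy\,d\nu,\qquad\xi_g=|Wy|^{q-2}\langle Wy,g\rangle.$$

Since $\mathbb E\|\xi_g\|_{p,\nu}^p\le\int|Wy|^qd\nu=1$, we obtain (10) with $\kappa=2$.

For the covering bound, replace $d\nu$ by $|Wy|^qd\nu$ and $y$ by $y/|Wy|$. This leaves $K$ unchanged. Now $\nu$ is a probability measure, $|Wy|=1$ almost surely, and $\int yy^*d\nu=W^{z-2}$.

For $j\ge0$, put $k_j=2^jm$, and let $P_j$ be the spectral projection of $W^z$ for $(1/(2k_j),1/k_j]$. Then $Q'=\sum_jP_j$ satisfies $\operatorname{rank}(I-Q')\le m$, and

$$|P_jy|\le2k_j^{1/z},\qquad\Big|\int\xi P_jy\,d\nu\Big|\le k_j^{1/z-1/2}\|\xi\|_{2,\nu}.$$

Choose $p_0\in(1,p)$ with $1/p_0>1/z+1/p$, which is possible because $1/z+1/p<1$. If $\|\xi\|_{p,\nu}\le1$, split $\xi=\xi'+\xi''$, where $\xi'$ is the part on $\{|\xi|\le2^{j/p}\}$. Then

$$\|\xi'\|_{2,\nu}\le2^{j(1/p-1/2)},\qquad\|\xi''\|_{p_0,\nu}\le2^{j(1/p-1/p_0)}.$$

The part $\xi'$ contributes to $P_jK$ a vector of length at most $m^{1/z-1/2}2^{j(1/z+1/p-1)}$. The contributions of the parts $\xi''$ form a set $D_j$. With $q_0$ conjugate to $p_0$, Hölder's inequality gives

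$$\ell^*(D_j)\le2^{j(1/p-1/p_0)}\,\mathbb E\|\langle P_jy,g\rangle\|_{q_0,\nu}\le cm^{1/z}2^{j(1/z+1/p-1/p_0)}.$$

Both bounds are summable in $j$. Thus $Q'K\subseteq cm^{1/z-1/2}\mathbb B+D$ with $\ell^*(D)\le cm^{1/z}$, and (b) gives $H(Q'K,cm^{1/z-1/2}\mathbb B)\le m$. Undoing the normalization multiplies the radius by $\Phi(A)^{1/\rho}\le m^{1/\rho}$. Since $1/z+1/\rho=1$, this completes the proof. □

*Proof of Proposition 2* Put $\alpha=1/a>1/p$ and $n=\lceil2m\tau^{-a}\rceil$. Let $K$ be the closure of $(\mathcal F-\mathcal F)/(2\tau)$. It is a body. If $p>1$, then $\mathcal F-\mathcal F=2\mathcal F$, so Part 2 or Part 3 of Lemma 5 applies to $K$. Taking differences of brackets gives

$$b_u(K)\le(n/u)^\alpha\qquad(u\ge n).\tag{12}$$

It suffices to prove $h_{cn}(K)\le c$. Indeed, $\mathcal F$ lies in a translate of $2\tau K$, and we may afterwards replace $\tau$ by $\tau/c$.

For this it is enough to find a body $K_*$ and a set $R$ with

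$$K\subseteq K_*+R,\qquad K_*\subseteq K+R,\qquad\dim K_*\le cn,\qquad h_{cn}(R)\le c.\tag{13}$$

Then (5) and (12) give $b_{cn}(K_*)\le c$, Lemma 1 gives $h_{cn}(K_*)\le c$, and (5) gives $h_{cn}(K)\le c$. For any linear map $S$ on $\operatorname{span}K$, the sets $K_*=(I-S)K$ and $R=SK$ satisfy both inclusions in (13).

*The case $p>1$.* Take $\rho=2$ if $p=2$, and otherwise take $\rho\in(1,p)$ with $1/\rho<\alpha$. Apply Lemmas 4 and 5 with $\theta=\alpha$ and $\eta$ small. Take $Q'$ from Lemma 5, or $Q'=I$ if $p=2$. In both cases $H(Q'AK,c\sqrt n\,\mathbb B)\le cn$. For $S=A^{-1}QQ'A$ we have $\operatorname{rank}(I-S)\le cn$ and

$$h_{cn}(SK)\le c\sqrt n\,h_{2n}(A^{-1}Q\mathbb B)\le c.$$

This proves (13).

*The case $p=1$.* Here we lower the dimension in stages. Choose $\eta\in(0,1)$ with $1+4\eta<\alpha$, and put $\theta=1+2\eta$.

A single stage is the following assertion. Let $l\le N$ be positive integers, and let $D$ be a body of dimension at most $N$ with $b_u(D)\le\omega u^{-\theta}$ for $l\le u\le N$, where $\omega>0$. Then there is a linear map $S$ on $\operatorname{span}D$ with

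$$\operatorname{rank}(I-S)\le c_0l,\qquad h_u(SD)\le c\,\omega(N/l)^{2\eta}u^{-\theta}\quad(0<u\le N),\tag{14}$$

where $c_0$ is a positive integer depending only on $\eta$.

To prove this, take $D'$ from Lemma 2. With $t=N/k$, that lemma and (5) give

$$b_{2k}(D')\le\omega'(l/k)^\theta\quad(l\le k\le N),\qquad\omega'=c\,\omega(N/l)^\eta l^{-\theta}.$$

Apply Lemma 4 to $D'/\omega'$, with $l$ in place of $n$ and the control from Part 1 of Lemma 5. Put $S=A^{-1}QA$. Fact (b) gives $H(AD',c\,\omega'lu^{-1/2}\mathbb B)\le u$, and so $h_{3u}(SD')\le c\,\omega'(l/u)^{1+\eta}$. For $u\le N$, a second use of Lemma 2 gives

$$h_{4u}(SD)\le c(N/u)^\eta\omega'(l/u)^{1+\eta}\le c\,\omega(N/l)^{2\eta}u^{-\theta}.$$

Replacing $u$ by $u/4$ proves (14).

Now let $L$ be a large integer, to be fixed below, such that $\Gamma:=L^{\alpha-\theta}\ge2^{\theta+1}$. Put $l_j=2nL^j$ and $N_j=c_0l_{j+1}$. Choose $J\ge0$ with $\dim K\le N_J$, and set $K_J=K$. For $j=J,\dots,0$ we construct $K_{j-1}=(I-S_j)K_j$ and $R_j=S_jK_j$ such that

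$$\dim K_{j-1}\le N_{j-1},\qquad h_u(R_j)\le\Gamma^{1-j}(n/u)^\theta\quad(0<u\le N_j).\tag{15}$$

Suppose this has been done for all indices greater than $j$. Then $K_j\subseteq K+\sum_{i>j}R_i$. For $l_j\le u\le N_j$, relations (5), (12), and (15) give

$$b_u(K_j)\le b_{u/2}(K)+2\sum_{i>j}h_{u2^{j-i-1}}(R_i)\le\Big(2^\theta\Gamma^{-j}+2\sum_{i>j}\Gamma^{1-i}2^{(i-j+1)\theta}\Big)\Big(\frac nu\Big)^\theta.$$

The right-hand side is at most $c_1\Gamma^{-j}(n/u)^\theta$, with $c_1$ independent of $L$. Since $N_j/l_j=c_0L$, (14) provides $S_j$ with $\dim K_{j-1}\le c_0l_j=N_{j-1}$ and

$$h_u(R_j)\le c_2L^{2\eta}\Gamma^{-j}(n/u)^\theta\qquad(0<u\le N_j),$$

where $c_2$ is also independent of $L$. Because $\alpha-\theta>2\eta$, we can fix $L$, depending only on $\alpha$, with $c_2L^{2\eta}\le\Gamma$. This establishes (15).

Finally, put $K_*=K_{-1}$ and $R=R_0+\dots+R_J$. Both inclusions in (13) hold, $\dim K_*\le2c_0n$, and

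$$h_n(R)\le\sum_{j=0}^Jh_{n2^{-j-1}}(R_j)\le\sum_{j\ge0}\Gamma^{1-j}2^{(j+1)\theta}\le c.$$

This proves (13) for $p=1$. □
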